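\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Mixed}{\textup{\textsf{Mixed}}}
\newcommand{\Cover}{\textup{\textsf{Cover}}}

\title{Locally Structured Positive Semidefinite Programs:\\
A Trichotomy for Parallel Approximation}
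\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the parallel approximability of locally structured positive semidefinite programs (SDPs). Fix a finite set $\Gamma$ of rational positive semidefinite matrices containing the $1\times1$ identity. Consider programs with diagonal packing matrices in which each covering matrix is a weighted member of $\Gamma$, placed on some of the coordinates. Let $s$ be the least integer such that the range of every member of $\Gamma$ is spanned by vectors with at most $s$ nonzero entries.

If $s=1$, mixed packing and covering programs of input length $N$ can be $(1+\eps)$-approximated deterministically in depth $\poly(\log N,\eps^{-1})$ and polynomial work, regardless of width. If $s=2$, the same holds for pure covering programs, but mixed programs are hard. If $s\ge3$, pure covering is already hard. Here \emph{hard} means that approximation within a factor $2^{(\log N)^{1/3}}$ is $\mathsf P$-hard under polylogarithmic-space reductions. A deterministic polylogarithmic-depth algorithm would then imply $\mathsf P\subseteq\mathsf{polyL}$ and $\mathsf{EXP}=\mathsf{PSPACE}$.

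The middle class contains the Laplacians of single edges. In it, packing and covering can each be parallelized while their combination is hard, which does not happen for positive linear programs. Our algorithm for this class handles all pure covering programs whose matrices are each supported on two coordinates, with arbitrary rational coefficients.
\end{abstract}

\section{Introduction}

Linear programs with nonnegative data can be approximated in polylogarithmic parallel time \cite{LN93,You01}. Their matrix analog is the mixed packing and covering SDP
\begin{equation}\label{eq:sdp}
\mu^*:=\min\mu\quad\text{subject to}\quad \sum_{i\in[d]}x_iP_i\preceq\mu I,\quad \sum_{i\in[d]}x_iC_i\succeq I_n,\quad x\ge0,
\end{equation}
where all $P_i$ and $C_i$ are positive semidefinite and all $P_i$ are nonzero. Its \emph{width} is $\max_i\lambda_{\max}(C_i)/\lambda_{\max}(P_i)$. The program is \emph{pure packing} if the $C_i$ are scalars. It is \emph{pure covering} if the $P_i$ are scalars, in which case we scale them to $1$.

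\paragraph{Width-independent solvers.}
Pure packing SDPs have polylogarithmic-depth solvers \cite{JY11,ALO16,PTZ16}. Jambulapati, Lee, Li, Padmanabhan and Tian \cite{JLLPT20} announced one for all of \eqref{eq:sdp}. They later withdrew the iteration bound, which used a monotonicity property that fails for matrices. They also asked for a dichotomy separating the families of instances with efficient solvers from the others, and pointed to diagonal matrices, graph Laplacians and M-matrices as favorable covering constraints. Their question was prompted by the cost of a single iteration. Without the iteration bound, a more basic form of it comes first: which families can be solved in polylogarithmic depth at all?

\paragraph{Locally structured programs.}
In graph problems, finite element models and sparse experimental design, each covering matrix touches a few coordinates and has one of a few shapes. We model this by a \emph{template set}: a finite set $\Gamma$ of rational positive semidefinite matrices that contains the $1\times1$ matrix $[1]$. A \emph{copy} of $M\in\Gamma$ is a matrix $w\,\Pi M\Pi^\top$, where $w>0$ is a rational weight and the columns of $\Pi$ are distinct standard basis vectors. A copy of $[1]$ is a \emph{grounding}.

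The problem $\Mixed(\Gamma)$ consists of the instances of \eqref{eq:sdp} in which every $P_i$ is diagonal and every $C_i$ is a copy of a template. The problem $\Cover(\Gamma)$ is its pure covering case.

\paragraph{Our contribution.}
We classify both problems for every template set. Call a vector \emph{$s$-sparse} if it has at most $s$ nonzero entries, and let
\[
s(\Gamma):=\min\{s:\text{ the range of every }M\in\Gamma\text{ is spanned by $s$-sparse vectors}\}.
\]
This number decides the answer, in the sense made precise in Section~\ref{ssec:results}.
\begin{center}
\begin{tabular}{llll}
\hline
 & typical template & $\Cover(\Gamma)$ & $\Mixed(\Gamma)$\\
\hline
$s(\Gamma)=1$ & a positive definite matrix & parallel scheme & parallel scheme\\
$s(\Gamma)=2$ & $(y_1-y_2)^2$, \ $(y_1-3y_2)^2$ & parallel scheme & hard\\
$s(\Gamma)\ge3$ & $(y_1-2y_2+y_3)^2$ & hard & hard\\
\hline
\end{tabular}
\end{center}
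The middle row is the center of the paper. It separates mixed programs from pure ones. It also shows that a fast linear system solver for the covering matrices, which is the structural assumption of \cite{JLLPT20}, does not prevent hardness.

\subsection{Related work}

\paragraph{Positive programming.}
Parallel solvers for pure and mixed positive LPs are due to Luby and Nisan \cite{LN93} and Young \cite{You01}, and we use both. Depth $\tilde O(\eps^{-1})$ for the pure case was obtained recently \cite{DK26}. For covering SDPs, Ovsiankin \cite{Ovs26} records the gap in \cite{JLLPT20} as unresolved.

\paragraph{Structured linear algebra.}
Sums of outer products of $2$-sparse vectors can be scaled to diagonally dominant matrices \cite{BCPT05} and have fast solvers \cite{AJSS19}. Kyng and Zhang \cite{KZ17} showed that slightly richer families encode general linear systems. Our boundary between $s=2$ and $s=3$ mirrors theirs, and our chains of additions follow the same idea. Classification by templates and gadgets goes back to Schaefer \cite{Sch78}.

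\paragraph{Transshipment.}
Covering a rank-one target by rank-one matrices is an $\ell_1$ minimization problem \cite{Elf52}. For edge Laplacians it is undirected transshipment, which has parallel approximation schemes \cite{Li20,ASZ20,RGH22} built on Sherman's preconditioning \cite{She17}. Zuzic \cite{Zuz23} showed that any rough dual solver for transshipment can be boosted. We extend that principle to \eqref{eq:sdp}, and Lemma~\ref{lem:metric} is a variant of the multiscale routing in \cite{RGH22}. General $2$-sparse vectors lead to LPs with two variables per inequality, whose exact optimization is $\mathsf P$-complete \cite{LMR90}.

\paragraph{Hardness of parallel approximation.}
The closest earlier hardness result is that of Kalai, Raz and Regev \cite{KRR16}, who used no-signaling proofs \cite{KRR14} and quasi-polynomial reductions to prove hardness of approximating LPs with preprocessing. From this line of work and from refereed games \cite{FK97} we take the idea of checking a computation layer by layer with a hidden random query. We implement it with a hash tree \cite{Mer87}.

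\subsection{Technical challenges}

\paragraph{No pruning.}
Solvers for covering LPs control width by discarding satisfied constraints. Matrices have no evident counterpart of this step \cite{JLLPT20}. Even if each $C_i$ is within a constant factor of a diagonal matrix, passing to the diagonal loses that factor.

\paragraph{Gains.}
A template such as $(y_1-3y_2)^2$ changes scale along an edge. The changes can be exponentially large along paths and need not cancel around cycles, so the instance does not come with a metric.

\paragraph{Robustness.}
Perturbing all variables by a constant factor changes \eqref{eq:sdp} by only a constant factor. A reduction therefore cannot rely on tight constraints to pass values from gate to gate.

\subsection{Our approach}

\paragraph{Boosting.}
We work with the inverse of $\sum_ix_iC_i$, in which large eigenvalues are harmless. This reduces \eqref{eq:sdp} to minimizing an energy. Raising the variables to a power slightly above $1$ makes the dual of that problem smooth, so a polylogarithmic approximation to the dual suffices.

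\paragraph{Removing gains.}
We rescale each coordinate by roughly the largest value it can take in the dual. If this is done consistently, the dual constraints become Lipschitz constraints in an ordinary metric, up to a factor of $3$.

\paragraph{Charging the other preimage.}
We represent a computation by a path through hash values of its memory, with one graph for each hash key. Undoing one bit of hashing offers two preimages, and we charge the edge that selects one to a budget named after the other. Correct paths then spread over many budgets, while all first mistakes fall into a few.

\subsection{Our results}\label{ssec:results}

Let $N$ be the bit length of the input. A \emph{parallel scheme} is a deterministic algorithm that returns a feasible solution of value at most $(1+\eps)\mu^*$, or reports infeasibility, in depth $\poly(\log N,\eps^{-1})$ and work $\poly(N,\eps^{-1})$.

A problem is \emph{hard} if the circuit value problem reduces in polylogarithmic space to approximating $\mu^*$ within a factor $2^{(\log N)^{1/3}}$. Such a reduction may have quasi-polynomial output. Uniform polylogarithmic depth can be simulated in polylogarithmic space. Hence a hard problem has no parallel scheme unless $\mathsf P\subseteq\mathsf{polyL}:=\bigcup_k\mathsf{DSPACE}(\log^kn)$, which by padding implies $\mathsf{EXP}=\mathsf{PSPACE}$.

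\paragraph{Main claim.}
The table above is the following theorem.

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\Gamma$ be a template set. Then $\Mixed(\Gamma)$ has a parallel scheme if $s(\Gamma)=1$, and is hard otherwise. Likewise, $\Cover(\Gamma)$ has a parallel scheme if $s(\Gamma)\le2$, and is hard otherwise.
\end{theorem}

The algorithms do not need a fixed template set.

\begin{theorem}[Algorithms]\label{thm:alg}
Program \eqref{eq:sdp} has a parallel scheme, with an extra factor $\poly(\kappa)$ in depth and work, in each of the following cases.
\begin{enumerate}
\item[(a)] The $P_i$ are diagonal, and the input includes diagonal $D_i\succeq0$ with $D_i\preceq C_i\preceq\kappa D_i$.
\item[(b)] The program is pure covering, and for each $i$ the input includes at most $\kappa$ $2$-sparse vectors whose outer products sum to a matrix $A_i$ with $A_i\preceq C_i\preceq\kappa A_i$.
\end{enumerate}
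\end{theorem}

\begin{theorem}[Hardness]\label{thm:hard}
The following problems are hard, even on instances of width $\poly(N)$.
\begin{enumerate}
\item[(a)] $\Mixed(\Gamma)$ when $s(\Gamma)\ge2$, even if each variable occurs in just one packing constraint.
\item[(b)] $\Cover(\Gamma)$ when $s(\Gamma)\ge3$.
\item[(c)] Pure covering in which each $C_i$ is an arbitrary sum of weighted edge Laplacians and groundings.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The range of each $M\in\Gamma$ has a basis of rational $s(\Gamma)$-sparse vectors. The sum $A$ of their outer products has the same kernel as $M$. After scaling the basis, $A\preceq M\preceq O(1)A$. For a copy of weight $w$, multiply the basis by the largest power of $2$ not exceeding $\sqrt w$. Theorem~\ref{thm:alg} now applies with $\kappa=O(1)$ in the tractable cases. Theorem~\ref{thm:hard} gives the rest.
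\end{proof}

\paragraph{Specializations.}
\begin{itemize}
\item Pure covering has a parallel scheme whenever each $C_i$ is supported on two coordinates. Take an $LDL^\top$ factorization and round the nonzero pivots down to powers of $4$, which gives $\kappa=4$.
\item There is a parallel scheme for $\ell_1$ minimization over a spanning set of $2$-sparse vectors, that is, undirected transshipment with gains (Corollary~\ref{cor:l1}).
\item Maximizing the least eigenvalue of a grounded graph Laplacian over edge weights has a parallel scheme under one budget. It is hard under many disjoint budgets, and also when groups of edges must share a weight.
\end{itemize}

Section~\ref{sec:boost} proves the boosting theorem, and Section~\ref{sec:oracle} constructs its oracles. Section~\ref{sec:hard} proves hardness, and Section~\ref{sec:future} describes what the classification leaves out.

\section{Preliminaries}

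\subsection{Notation}
We write $\ip{V}{W}=\Tr(V^\top W)$, and $\norm{\cdot}$ for the Euclidean or Frobenius norm. Row $v$ of a matrix $V$ is $V_v$. Powers of vectors and inequalities between vectors are entrywise. A computation is \emph{in $\mathsf{NC}$} if it has polylogarithmic depth and polynomial work in the bit length of its input.

\subsection{Useful facts}
Rational matrix products, determinants and inverses are in $\mathsf{NC}$ \cite{Ber84}. So are shortest paths, by repeated squaring, and inverse-polynomial approximations to the exponential of a matrix of polynomially bounded norm \cite{JW09}. We also use the following.

\begin{fact}[\cite{LN93,You01}]\label{fact:lp}
Packing LPs can be $(1-\eps)$-approximated deterministically in depth $\poly(\log N,\eps^{-1})$ and work $\poly(N,\eps^{-1})$. Moreover, given nonnegative matrices $A$ and $B$, where $A$ has no zero column, one can find in $\mathsf{NC}$ either $x\ge0$ with $Ax\le2\cdot\one$ and $Bx\ge\one$, or probability vectors $p,z$ with $B^\top z\le A^\top p$.
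\end{fact}

The vectors $p,z$ are the normalized exponential weights at the moment Young's algorithm reports infeasibility. The constant $2$ leaves room for rounding them.

\begin{fact}[Two-point inequality \cite{Bec75}]\label{fact:two}
For $1\le r\le2$ and real $a,b$,
\[
\left(\tfrac12|a+b|^r+\tfrac12|a-b|^r\right)^{1/r}\ge\left(a^2+(r-1)b^2\right)^{1/2}.
\]
\end{fact}

\subsection{Setup}
Throughout, the $P_i$ are diagonal, and $P$ is the matrix whose columns are their diagonals. Rescale the variables so that each column has largest entry $1$, and set
\[
\X:=\{x\ge0:Px\le\one\},\qquad C(x):=\sum_ix_iC_i,\qquad \bar x:=\one/d.
\]
Then $\X\subseteq[0,1]^d$, and $\X$ contains $\bar x$ and every standard basis vector. We assume $C(\bar x)\succ0$, since otherwise \eqref{eq:sdp} is infeasible. By homogeneity, $1/\mu^*=\max_{x\in\X}\lambda_{\min}(C(x))$.

For matrices $V,W$ of the same shape, with $n$ rows, define a norm, its dual, and an energy:
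\begin{gather*}
\norm V_\X^2:=\max_{x\in\X}\ip{V}{C(x)V},\qquad \norm W_*:=\max_{\norm V_\X\le1}\ip WV,\\
E(x,W):=\sup_V\;2\ip WV-\ip V{C(x)V}.
\end{gather*}
If $C(x)\succ0$, then $E(x,W)=\ip W{C(x)^{-1}W}$. The definition gives $E(tx,W)=E(x,W)/t$ and
\begin{equation}\label{eq:subadd}
E(x+x',W+W')\le E(x,W)+E(x',W').
\end{equation}
For $x\in\X$ we have $\ip V{C(x)V}\le\norm V_\X^2\le d\ip V{C(\bar x)V}$, and hence
\begin{equation}\label{eq:weak}
\norm W_*^2\le E(x,W),\qquad E(\bar x,W)\le d\norm W_*^2.
\end{equation}

\begin{definition}
An \emph{$\alpha$-oracle} is an $\mathsf{NC}$ algorithm that, given the instance and $W$, returns $V$ with $\norm V_\X\le1$ and $\ip WV\ge\norm W_*/\alpha$.
\end{definition}

\section{Boosting Analysis}\label{sec:boost}

In this section $0<\eps\le1/2$, and \emph{efficiently} means in depth $\poly(\alpha,\log N,\eps^{-1})$ and work $\poly(\alpha,N,\eps^{-1})$. Our goal is the following theorem.

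\begin{theorem}[Boosting]\label{thm:boost}
Given an $\alpha$-oracle for an instance with diagonal packing matrices, one can efficiently find $x\in\X$ with $\lambda_{\max}(C(x)^{-1})\le(1+O(\eps))\mu^*$.
\end{theorem}

\subsection{Smoothing the packing constraints}
Let $\gamma:=1/\lceil2\eps^{-1}\log_2(d/\eps)\rceil$ and $q_i(V):=\ip V{C_iV}$. Define
\[
\W:=\{w\ge0:w^{1+\gamma}\in\X\},\qquad h(V):=\max_{w\in\W}\sum_iw_iq_i(V).
\]
If $w_i\ge\eps/d$, then $w_i^{-\gamma}\le1+\eps$. So every $w\in\W$ satisfies $w\le(1+\eps)w^{1+\gamma}+\eps\bar x$. It follows that
\begin{equation}\label{eq:sandwich}
\X\subseteq\W\subseteq(1+2\eps)\X,\qquad \norm V_\X^2\le h(V)\le2\norm V_\X^2.
\end{equation}

\begin{lemma}[Smoothness]\label{lem:smooth}
Let $L:=14/\gamma$, and suppose $w\in\W$ satisfies $\sum_iw_iq_i(V)\ge h(V)-\delta$. Then for all $\Delta$,
\[
h(V+\Delta)\le h(V)+\delta+2\ip{C(w)V}{\Delta}+L\norm\Delta_\X^2.
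\]
\end{lemma}
\begin{proof}
Fix $w'\in\W$. Since $\X$ is convex, the entrywise $(1+\gamma)$-power mean of $w$ and $w'$ lies in $\W$. By Fact~\ref{fact:two} and the bound $\sqrt{1+t}\ge1+t/3$ on $[0,1]$, its $i$th entry is at least
\[
\frac{w_i+w_i'}2+\frac\gamma6\cdot\frac{(w_i-w_i')^2}{w_i+w_i'},
\]
with $0/0:=0$. Put $S:=\sum_iq_i(V)(w_i-w_i')^2/(w_i+w_i')$. Then $\frac12\sum_i(w_i+w_i')q_i(V)+\gamma S/6\le h(V)$, so
\[
\sum_iw_i'q_i(V)\le h(V)+\delta-\gamma S/3.
\]
By Cauchy--Schwarz and AM--GM,
\[
2\sum_i(w_i'-w_i)\ip V{C_i\Delta}\le\frac{\gamma S}3+\frac3\gamma\sum_i(w_i+w_i')q_i(\Delta)\le\frac{\gamma S}3+\frac6\gamma h(\Delta).
\]
Expanding $q_i(V+\Delta)$ and using both bounds gives
\[
\sum_iw_i'q_i(V+\Delta)\le h(V)+\delta+2\ip{C(w)V}\Delta+(1+6/\gamma)h(\Delta).
\]
Maximize over $w'$ and apply \eqref{eq:sandwich}.
\end{proof}

\begin{lemma}\label{lem:response}
Given $V$ and $\eta\in(0,1)$, one packing LP of size $\poly(N,\eta^{-1})$, solved to accuracy $\eta$, yields $w\in\W$ with $\sum_iw_iq_i(V)\ge(1-O(\eta))h(V)$.
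\end{lemma}
\begin{proof}
Take the levels $\omega_k=(1+\eta)^{-k}$, $k\ge0$, down to the first one below $\eta/d$. Choose rationals $c_k$ with $\omega_k^{1+\gamma}\le c_k\le(1+\eta)\omega_k^{1+\gamma}$. Maximize $\sum_{i,k}q_i(V)\omega_kz_{ik}$ over $z\ge0$, subject to $\sum_kz_{ik}\le1$ for all $i$ and $(\sum_kc_kz_{ik})_i\in\X$. For feasible $z$, the vector $w_i=\sum_k\omega_kz_{ik}$ lies in $\W$ by Jensen's inequality.

Conversely, take a maximizer for $h(V)$ and discard its entries below $\eta/d$. This costs at most $\eta h(V)$, since each $q_i(V)\le h(V)$. Round each remaining entry $i$ down to a level $k$, and set $z_{ik}=1/(1+\eta)$. This $z$ is feasible and has value $(1-O(\eta))h(V)$.
\end{proof}

\subsection{Minimizing the energy}

\begin{lemma}\label{lem:energy}
Given an $\alpha$-oracle and $W$, one can efficiently find $x\in\X$ with $x\ge\eps\bar x/3$ and $E(x,W)\le(1+O(\eps))\norm W_*^2$.
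\end{lemma}
\begin{proof}
We first find $x\in\X$ and a residual $R$ with
\begin{equation}\label{eq:pass}
\norm R_*\le\eps\norm W_*,\qquad E(x,W-R)\le(1+O(\eps))\norm W_*^2.
\end{equation}
This is trivial for $W=0$. Otherwise, use one oracle call to scale $W$ by a power of $2$ so that $1\le\norm W_*\le2\alpha$. Set $\theta:=\eps/\alpha$ and $\delta:=\theta^2/(2L)$. Starting from $V=0$, repeat the following steps.
\begin{enumerate}
\item Find $w\in\W$ with $\sum_iw_iq_i(V)\ge h(V)-\delta$.
\item Set $R:=W-C(w)V$, and let $\Delta$ be the oracle's answer on $R$.
\item If $\ip R\Delta<\theta$, stop. Otherwise replace $V$ by $V+(\theta/L)\Delta$.
\end{enumerate}
Consider the potential $\Phi(V):=2\ip WV-h(V)$. It starts at $0$ and is at most $\norm W_*^2\le4\alpha^2$. By Lemma~\ref{lem:smooth}, each update increases it by at least $2\theta^2/L-\theta^2/L-\delta=\delta$. So there are at most $4\alpha^2/\delta$ updates. Also, $\Phi(V)\ge0$ implies $h(V)\le4\norm W_*^2\le16\alpha^2$. Hence Lemma~\ref{lem:response} implements step 1 with $\eta=\Theta(\delta/\alpha^2)$.

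On stopping, $\norm R_*\le\alpha\theta=\eps$. Let $g:=\ip V{C(w)V}=E(w,W-R)$. Then
\[
g=\ip{W-R}V\le(\norm W_*+\eps)\sqrt{h(V)}\le(\norm W_*+\eps)\sqrt{g+\delta}.
\]
This implies $g\le(\norm W_*+\eps)^2+\delta$. Thus $x:=w/(1+2\eps)$ satisfies \eqref{eq:pass}.

Now put $W^{(0)}:=W$, and apply \eqref{eq:pass} to $W^{(k)}$ to obtain $x^{(k)}$ and the residual $W^{(k+1)}$. Then $\norm{W^{(k)}}_*\le\eps^k\norm W_*$. Stop after $K=O(\log(2d))$ passes, when $d\eps^{2K}\le\eps^2$, and let $x':=\eps\bar x+\sum_{k<K}\eps^kx^{(k)}$. By \eqref{eq:subadd} and \eqref{eq:weak},
\[
E(x',W)\le\frac d\eps\norm{W^{(K)}}_*^2+(1+O(\eps))\sum_{k<K}\eps^{-k}\norm{W^{(k)}}_*^2\le(1+O(\eps))\norm W_*^2.
\]
Return $x'/(\eps+(1-\eps)^{-1})\in\X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boost}}
Write $\mu(x):=\lambda_{\max}(C(x)^{-1})$. We use matrix multiplicative weights \cite{AK07} in phases. A phase starts with $x^0\in\X$ and a number $\lambda\in[\mu(x^0),2\mu(x^0)]$, obtained from the trace of a matrix power. For $t=1,\dots,T$, with $T:=\lceil2\eps^{-3}\ln(2n)\rceil$, define
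\[
S_t:=\frac{\eps^2}\lambda\sum_{\tau<t}M_\tau,\qquad Z_t:=\frac{\exp S_t}{\Tr\exp S_t},\qquad M_t:=C\big((1-\eps)x^t+\eps x^0\big)^{-1},
\]
where $x^t$ is the output of Lemma~\ref{lem:energy} on $W=Z_t^{1/2}$.

Applying \eqref{eq:weak} at an optimal $x$ gives $\norm{Z_t^{1/2}}_*^2\le\mu^*$. Hence $\ip{Z_t}{M_t}\le(1+O(\eps))\mu^*$. The term $\eps x^0$ ensures $M_t\preceq(\lambda/\eps)I$. The Golden--Thompson inequality and the bound $e^a\le1+(1+\eps)a$ on $[0,\eps]$ then give
\[
\ln\Tr\exp S_{t+1}\le\ln\Tr\exp S_t+(1+\eps)\frac{\eps^2}\lambda\ip{Z_t}{M_t}.
\]
Let $x$ be the average of the points $(1-\eps)x^t+\eps x^0$. Summing over $t$ and using operator convexity of the inverse,
\[
\mu(x)\le\lambda_{\max}\Big(\frac1T\sum_tM_t\Big)\le(1+O(\eps))\mu^*+\frac{\lambda\ln n}{\eps^2T}\le(1+O(\eps))\mu^*+\eps\mu(x^0).
\]
The next phase starts from $x$. The first starts from $\bar x$, for which $\mu(\bar x)\le d\mu^*$. So $O(\log(2d))$ phases suffice.

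\paragraph{Precision.}
The norm $\norm\cdot_\X$ is within a factor $2^{\poly(N)}$ of the Frobenius norm. Oracle answers can therefore be shrunk slightly and rounded to a fixed grid with $\poly(N)$ bits, at the cost of doubling $\alpha$. The vectors $w$ can be rounded down to $O(\log(d\alpha/\eps))$ bits within the tolerance $\delta$. The outputs of Lemma~\ref{lem:energy} have entries at least $\eps/(3d)$, so rounding them down to $O(\log(d/\eps))$ bits costs a factor $1+O(\eps)$. Finally, $M_t\preceq O(d\mu^*/\eps)I$ in every phase, so $Z_t^{1/2}$ is needed only to Frobenius error $\eps^2/d$. All numbers thus keep polynomial bit length. \qed

\section{Oracle Constructions}\label{sec:oracle}

We build an oracle with $\alpha=\poly(\kappa,\log n)$ in each case of Theorem~\ref{thm:alg}. That theorem then follows from Theorem~\ref{thm:boost}, by multiplying $x$ by a $(1+\eps)$-accurate upper estimate of $\mu(x)$ and rescaling $\eps$. Below, square roots may be replaced by rational estimates within a factor $2$, which affects only constants.

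\subsection{Nearly diagonal matrices}

\begin{lemma}\label{lem:diag}
The instances in Theorem~\ref{thm:alg}(a) have an $O(\sqrt\kappa)$-oracle.
\end{lemma}
\begin{proof}
Let $D$ be the matrix whose columns are the diagonals of the $D_i$. Put $\omega_v:=\norm{W_v}$, and ignore the rows with $\omega_v=0$. Call $y\ge0$ \emph{admissible} if $\sum_v(Dx)_vy_v^2\le1$ for all $x\in\X$. Let $\theta$ be the maximum of $\ip\omega y$ over admissible $y$.

The row norms of any $V$ with $\norm V_\X\le1$ are admissible, so $\norm W_*\le\theta$. Conversely, for admissible $y$, the matrix with rows $V_v=y_vW_v/(\omega_v\sqrt\kappa)$ has $\norm V_\X\le1$ and $\ip WV=\ip\omega y/\sqrt\kappa$. It thus suffices to find an admissible $y$ of value $\Omega(\theta)$.

Let $S$ be the set of powers of $2$ between $2^{-B}$ and $2^B$, where $B$ is a sufficiently large polynomial in the input length. For all $\tau\in S$ in parallel, apply Fact~\ref{fact:lp} to the following system in $x,t\ge0$:
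\[
Px\le\one,\qquad\sum_vt_v\le1,\qquad\frac\tau{\omega_v}\Big(r(Dx)_v+\frac{t_v}r\Big)\ge1\quad\text{for all $v$ and all $r\in S$}.
\]
Suppose it returns a point $(x,t)$. Let $y$ attain $\theta$. For each $v$ with $\omega_vy_v\ge\theta/(2n)$, choose $r\in S$ with $r\le y_v\le2r$. The corresponding constraint gives $\omega_vy_v/\tau\le y_v^2(Dx)_v+2t_v$. Summing over these $v$ gives $\theta/(2\tau)\le2+4$. So for every $\tau<\theta/12$ we obtain a certificate instead.

A certificate consists of weights $(p,p_0)$ on the packing rows and weights $z_{vr}$ on the covering rows. Define $y_v^2:=(\tau/\omega_v)\sum_rz_{vr}r$. The inequalities for the columns of $x$ say $D^\top y^2\le P^\top p$, so $y$ is admissible. The inequality for $t_v$ says $(\tau/\omega_v)\sum_rz_{vr}/r\le p_0\le1$. By Cauchy--Schwarz,
\[
y_v^2\ge\frac{\tau^2}{\omega_v^2}\Big(\sum_rz_{vr}r\Big)\Big(\sum_r\frac{z_{vr}}r\Big)\ge\frac{\tau^2}{\omega_v^2}\Big(\sum_rz_{vr}\Big)^2.
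\]
Hence $\ip\omega y\ge\tau$, and the best certificate gives value at least $\theta/24$.
\end{proof}

\subsection{A consistent scaling}
To treat $2$-sparse vectors, consider a system of \emph{arcs} on the vertex set $[n]$. An arc from $u$ to $v$ is an inequality
\[
y_u\le c+gy_v,\qquad c>0,\quad g\ge0.
\]
Assume that every vertex has a loop with $g=0$. The nonnegative solutions form a compact set that is closed under entrywise maximum and contains a positive vector. So there is a greatest solution $\varphi>0$.

An entrywise approximation to $\varphi$ may violate an arc by far more than $c$. The next lemma avoids this.

\begin{lemma}[Scaling]\label{lem:scale}
One can compute in $\mathsf{NC}$ a vector $\psi\ge\varphi$ with $\psi_u\le2c+g\psi_v$ for every arc.
\end{lemma}
\begin{proof}
We first compute $\chi$ with $\varphi\le\chi\le2\varphi$, using the classical description of such systems by paths and cycles \cite{Sho81}. A walk $\pi$ from $u$ to $v$ implies $y_u\le c(\pi)+g(\pi)y_v$. Here the empty walk has $(c,g)=(0,1)$, and
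\[
c(\pi\pi')=c(\pi)+g(\pi)c(\pi'),\qquad g(\pi\pi')=g(\pi)g(\pi').
\]
If $\pi'$ is a closed walk at $v$ with $g(\pi')<1$, then
\begin{equation}\label{eq:lasso}
\varphi_u\le c(\pi)+\frac{g(\pi)c(\pi')}{1-g(\pi')}.
\end{equation}
By maximality of $\varphi$, every vertex has a tight outgoing arc. Follow tight arcs from $u$ until a cycle $\pi'$ closes. Since $c(\pi')>0$, tightness forces $g(\pi')<1$. So \eqref{eq:lasso} is an equality for some $\pi,\pi'$ with at most $n$ arcs each.

Choose $\eta=\Theta(1/\log(2n))$ with $(1+\eta)^{\lceil\log_2n\rceil}\le2$. For each $k\le\lceil\log_2n\rceil$ and each pair of vertices, we build a list of walks with at most $2^k$ arcs. The invariant is that every such walk $\pi$ has a listed substitute $\tilde\pi$ with
\[
g(\tilde\pi)\le g(\pi),\qquad c(\tilde\pi)\le(1+\eta)^kc(\pi).
\]
For $k=0$, list all walks. To pass to $k+1$, form all concatenations of two listed walks. Group them by their endpoints and by $\lfloor\log_{1+\eta}c\rfloor$, with a separate group for $c=0$. Keep a walk of least $g$ in each group. This preserves the invariant. The lists have polynomial size, since all nonzero costs lie between $2^{-\poly(N)}$ and $2^{\poly(N)}$. Minimizing the right side of \eqref{eq:lasso} over listed walks gives $\chi_u$.

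Next give each arc the multiplier $m:=g+2c/\chi_v$. Since $\chi_v\le2\varphi_v$, we have $\varphi_u\le m\varphi_v$. So the multipliers around any cycle have product at least $1$. Let $\psi_u$ be the minimum, over all $v$ and all walks from $u$ to $v$, of $\chi_v$ times the product of the multipliers on the walk. The minimum is attained with fewer than $n$ arcs, so it can be computed by repeated squaring. We have $\varphi\le\psi\le\chi$, and every arc satisfies $\psi_u\le m\psi_v\le g\psi_v+2c$.
\end{proof}

\subsection{Lipschitz maps}
For a vector-valued map $f$ on a metric space, $\Lip(f)$ denotes its Lipschitz constant.

\begin{lemma}\label{lem:metric}
Given a rational metric on $m\ge3$ points and vectors $b_u$ with $\sum_ub_u=0$, one can compute in $\mathsf{NC}$ a map $f$ with $\Lip(f)=O(\log^2m)$ such that $\sum_u\ip{b_u}{f_u}\ge\sum_u\ip{b_u}{f^*_u}$ whenever $\Lip(f^*)\le1$.
\end{lemma}
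\begin{proof}
Let $k:=\lceil\log_2m\rceil$. For a scale $r$, set all distances at most $r/m$ to zero, and let $\dist_r$ be the resulting shortest-path distance. Then $\dist-r\le\dist_r\le\dist$. Put
\[
\theta_{up}:=\max\{0,1-\dist_r(u,p)/r\},\qquad Z_u:=\sum_p\theta_{up}^k\ge1,\qquad\pi_r^u(p):=\theta_{up}^k/Z_u.
\]
The distribution $\pi_r^u$ is supported within distance $2r$ of $u$. It equals $\pi_r^v$ if $r\ge m\dist(u,v)$. H\"older's inequality gives $\sum_p\theta_{up}^{k-1}\le m^{1/k}Z_u^{1-1/k}\le2Z_u$. Assuming by symmetry that $Z_u\ge Z_v$, we obtain
\begin{equation}\label{eq:tv}
\norm{\pi_r^u-\pi_r^v}_1\le\frac2{Z_u}\sum_p|\theta_{up}^k-\theta_{vp}^k|\le\frac{2k\dist(u,v)}{rZ_u}\sum_p(\theta_{up}^{k-1}+\theta_{vp}^{k-1})\le\frac{8k\dist(u,v)}r.
\end{equation}

Define $F^u_{pq}:=\sum_r\pi_r^u(p)\pi_{2r}^u(q)$. Here $r$ runs over consecutive powers of $2$, from below half the least distance to above $m$ times the diameter. There are polynomially many such scales. The first distribution is the point mass at $u$, and the last does not depend on $u$. By telescoping, $\sum_{p,q}F^u_{pq}(f_p^*-f_q^*)$ equals $f_u^*$ minus a vector independent of $u$. With $B_{pq}:=\sum_uF^u_{pq}b_u$, we get
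\[
\sum_u\ip{b_u}{f_u^*}=\sum_{p,q}\ip{B_{pq}}{f_p^*-f_q^*}\le\sum_{p,q}\dist(p,q)\norm{B_{pq}}.
\]
The map $f_u:=\sum_{p,q}F^u_{pq}\dist(p,q)B_{pq}/\norm{B_{pq}}$, with the terms $B_{pq}=0$ omitted, attains the right side.

Finally, $\norm{f_u-f_v}\le\sum_{p,q}\dist(p,q)|F^u_{pq}-F^v_{pq}|$. Scale $r$ involves only pairs at distance at most $6r$. By \eqref{eq:tv}, it contributes at most $\min\{12r,72k\dist(u,v)\}$, and it contributes nothing if $r\ge m\dist(u,v)$. The scales below $\dist(u,v)$ form a geometric series, and $O(k)$ others remain. The total is $O(k^2)\dist(u,v)$.
\end{proof}

\subsection{Two-sparse vectors}

\begin{lemma}\label{lem:twosparse}
The instances in Theorem~\ref{thm:alg}(b) have an $O(\kappa\log^2(2n))$-oracle.
\end{lemma}
\begin{proof}
Let $\nu(V):=\max_a\norm{a^\top V}$, the maximum being over all the given vectors. Since $\X$ is a simplex, $\nu(V)\le\norm V_\X\le\kappa\nu(V)$. The vectors span $\R^n$. So for some $U=2^{\poly(N)}$ we can add the vectors $e_v/U$ without changing $\nu$.

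For each vector $a=\beta e_u+\beta'e_v$ with two nonzero entries, create the arc $y_u\le(1+|\beta'|y_v)/|\beta|$ and its mirror image from $v$ to $u$. For each $a=\beta e_u\ne0$, create the loop $y_u\le1/|\beta|$. If $\nu(V)\le1$, the row norms of $V$ solve this system. Lemma~\ref{lem:scale} therefore gives $\psi$ with $\norm{V_v}\le\psi_v\nu(V)$ for all $V$ and $v$. It also gives
\begin{equation}\label{eq:balanced}
\big||\beta|\psi_u-|\beta'|\psi_v\big|\le2\qquad\text{and}\qquad|\beta|\psi_u\le2
\end{equation}
for the two kinds of vectors, respectively.

We handle signs with the usual double cover \cite{Gre96}. Build a graph on $\{0,\pm1,\dots,\pm n\}$ in which $0$ is joined to every other point by an edge of length $1$. For each $a=\beta e_u+\beta'e_v$, put $\sigma:=-\operatorname{sign}(\beta\beta')$, and add edges $\{u,\sigma v\}$ and $\{-u,-\sigma v\}$ of length $1/(|\beta|\psi_u)$. Use the shortest-path metric of this graph.

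Matrices $V$ correspond bijectively to odd maps $f$, through $f_{\pm v}=\pm V_v/\psi_v$ and $f_0=0$. Under this correspondence,
\[
a^\top V=\beta\psi_u(f_u-f_{\sigma v})+(\sigma\beta\psi_u+\beta'\psi_v)f_v.
\]
The last coefficient has magnitude at most $2$ by \eqref{eq:balanced}. Moreover, $\norm{f_v}$ is bounded both by $\nu(V)$ and by $\Lip(f)$. Together with the second part of \eqref{eq:balanced}, this shows
\[
\nu(V)/3\le\Lip(f)\le3\nu(V).
\]

Set $b_{\pm v}:=\pm\psi_vW_v/2$ and $b_0:=0$, so that $\ip WV=\sum_u\ip{b_u}{f_u}$. Lemma~\ref{lem:metric} returns a map with objective at least $\norm W_*/3$ and Lipschitz constant $O(\log^2(2n))$. Replace it by its odd part. This keeps the objective and does not increase the Lipschitz constant, because negation is an isometry. The corresponding matrix has $\norm V_\X=O(\kappa\log^2(2n))$. Dividing by this bound gives the oracle.
\end{proof}

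\begin{corollary}\label{cor:l1}
If the rational vectors $a_i$ are $2$-sparse and span $\R^n$, then $\min\{\norm\xi_1:\sum_i\xi_ia_i=b\}$ has a parallel scheme.
\end{corollary}
\begin{proof}
Take $C_i=a_ia_i^\top$ and $P_i=1$. By LP duality, the optimum is $\norm b_*$. Obtain $x$ from Lemmas~\ref{lem:energy} and~\ref{lem:twosparse} with $W=b$, and set $\xi_i:=x_ia_i^\top C(x)^{-1}b$. This vector is feasible, and $\norm\xi_1^2\le E(x,b)$ by Cauchy--Schwarz.
\end{proof}

\section{Hardness Analysis}\label{sec:hard}

We now prove Theorem~\ref{thm:hard}. The reduction starts from a topologically ordered NAND circuit with given inputs and at most $2^m$ wires, where $m$ is logarithmic in the circuit size. View it as a program on $2^m$ cells over $\F_2$, all initially zero. An input equal to $1$ is the instruction $X_c\gets X_c+1$. A gate is the instruction $X_c\gets X_c+1+X_aX_b$, with $c\notin\{a,b\}$. Each instruction is invertible and involves at most three cells.

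\subsection{Hashing a computation}

\paragraph{Digests.}
Put $\ell:=m^2$. For $\zeta\in\F_2^p$, define the linear map
\[
H_\zeta:\F_2^p\times\F_2\to\F_2^p,\qquad H_\zeta(u,\beta):=u+\beta\zeta.
\]
Every value has exactly two preimages, and they differ by $(\zeta,1)$. A \emph{key} $z$ consists of a string $z_{j,p}\in\F_2^p$ for each $j\in[m]$ and $\ell\le p<2\ell$. Let $Z$ be the set of keys.

Place the cells at the leaves of a complete binary tree. The \emph{digest} of a leaf is its bit followed by $\ell-1$ zeros. The digest of a node at height $j$ is obtained by concatenating the digests of its children and applying $H_{z_{j,2\ell-1}},\dots,H_{z_{j,\ell}}$ in this order.

\paragraph{The schedule.}
We follow the program while holding a short string, which initially is the digest of the root. To \emph{open} a node is to undo its $\ell$ compressions, one per step, so that its digest is replaced by those of its children. To \emph{close} it is the reverse.

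For each instruction, open the at most $3m$ proper ancestors of its cells, from the root down. Apply the instruction to the first bits of the exposed leaves, and close the nodes in reverse order. At the end, open the ancestors of the output cell. This schedule has $T=2^{O(m)}$ steps, and each string has at most $(3m+1)\ell$ bits. The schedule depends neither on the key nor on the values of the wires.

Each step has a \emph{long} side and a \emph{short} side. The short string is obtained from the long one by applying some $H_\zeta$ to one substring. We call that substring the \emph{window}, and $\zeta=z_{j,p}$ the \emph{active part} of the key.

\paragraph{The graphs.}
For each key $z$, the graph $G_z$ has layers $0,\dots,T$. Each layer has a vertex for every string of the appropriate length. In each step, every long string is joined by an edge to its short image. An instruction permutes the strings of one layer, and we treat it as a renaming of that layer's vertices.

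The strings that actually occur form the \emph{true path} $\pi_z$. It starts at the zero string of layer $0$. Call a vertex of layer $T$ \emph{accepting} if its exposed output bit is $1$. Then $\pi_z$ ends at an accepting vertex exactly when the circuit outputs $1$.

A \emph{class} $k$ is a step together with a value for all of the key except its active part. The number $K$ of classes satisfies
\begin{equation}\label{eq:classes}
K\le T|Z|/2^\ell.
\end{equation}
We name an edge by $(k,\zeta,\xi)$, where $\xi$ is its long string. The pair $(k,\zeta)$ determines the step and the key $z$.

\begin{lemma}\label{lem:hash}
Fix a class $k$.
\begin{enumerate}
\item[(i)] The true long string is an affine function of $\zeta$, and its window $w_k$ does not depend on $\zeta$.
\item[(ii)] For each $\zeta$, exactly one edge $(k,\zeta,\xi)$ has exactly one endpoint on $\pi_z$. Its window is $w_k+(\zeta,1)$.
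\end{enumerate}
\end{lemma}
\begin{proof}
The memory contents do not depend on the key. Each full or partial digest is computed from them in a sequence of linear stages, and at most one stage uses $\zeta$. The input to that stage is independent of $\zeta$, its output is affine in $\zeta$, and later stages preserve this. The window is an input to that stage, which proves (i).

Each long string meets only one edge of the step, so only the true edge has its long endpoint on $\pi_z$. The true short string has one other preimage, whose window differs from $w_k$ by $(\zeta,1)$. This proves (ii).
\end{proof}

\subsection{Three gap instances}
A \emph{budget instance} consists of matrices $C_i\succeq0$, a distinguished coordinate $o$, and a partition of the variables into \emph{budgets}. A vector $x\ge0$ is feasible if it sums to at most $1$ on each budget. The instance \emph{has gap $g$ at level $\sigma$, with bound $Y$}, if the following hold.
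\begin{itemize}
\item If the circuit outputs $1$, some feasible $x$ satisfies $y^\top C(x)y\ge\sigma y_o^2$ for all $y$.
\item If the circuit outputs $0$, some \emph{test vector} $y$, with $y_o=1$ and $\norm y_\infty\le Y$, satisfies $y^\top C(x)y\le\sigma/g$ for all feasible $x$.
\end{itemize}

Take the disjoint union of the graphs $G_z$. Merge their starting vertices into one vertex $o$, and merge all accepting vertices into a \emph{ground} vertex. There is one coordinate for each vertex except the ground, whose value is fixed to $0$. For an edge $e$ from $u$ in one layer to $v$ in the next, define $b_e$ by $\ip{b_e}y=y_u-y_v$. Consider three instances.
\begin{enumerate}
\item[(A)] Each edge $e=(k,\zeta,\xi)$ has a variable with matrix $b_eb_e^\top$. If $\xi$ has window $w$, this variable belongs to the budget named $(k,w+(\zeta,1))$.
\item[(B)] There is one budget. For each class $k$ and each affine map $A$ from active parts to long strings whose window is constant, there is a variable with matrix $aa^\top$, where $a:=\sum_\zeta b_{(k,\zeta,A(\zeta))}$.
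\item[(C)] There is one budget. For each class $k$ and string $w$, there is a variable whose matrix is the sum of $b_eb_e^\top$ over all edges of class $k$ with window $w$.
\end{enumerate}

\begin{lemma}\label{lem:gap}
Each of these instances has gap $2^\ell/T^2$ with bound $1$. The levels are $|Z|/T$, $4^\ell/T^2$ and $2^\ell/T^2$, respectively.
\end{lemma}
\begin{proof}
Suppose the circuit outputs $1$. Every true path leads from $o$ to the ground, so
\begin{equation}\label{eq:path}
\sum_{e\in\pi_z}\ip{b_e}y=y_o,\qquad\sum_{e\in\pi_z}\ip{b_e}y^2\ge y_o^2/T.
\end{equation}
In (A), the true edges of class $k$ lie in the budgets $(k,w_k+(\zeta,1))$, which are distinct for distinct $\zeta$. So giving all true edges weight $1$ is feasible, and the form is at least $|Z|y_o^2/T$.

In (B), Lemma~\ref{lem:hash}(i) provides, for each class, a vector $a$ that sums its true edges. Give these $K$ variables weight $1/K$. By \eqref{eq:path}, the values $\ip ay$ add up to $|Z|y_o$. So the form is at least $(|Z|/K)^2y_o^2$.

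In (C), give each variable $(k,w_k)$ weight $1/K$. Every true edge then has weight $1/K$, so the form is at least $|Z|y_o^2/(KT)$. In the last two cases, \eqref{eq:classes} gives the stated level.

Now suppose the circuit outputs $0$. No true path meets the ground. Let $y$ be the indicator vector of the vertices on true paths. Then $\ip{b_e}y=\pm1$ on the edges described in Lemma~\ref{lem:hash}(ii), and $\ip{b_e}y=0$ on all others.

In (A), all such edges of class $k$ lie in the single budget $(k,w_k)$. So $y^\top C(x)y\le K\le T|Z|/2^\ell$. In (B) and (C), each matrix involves edges of one class and one window. The equation $w=w_k+(\zeta,1)$ determines $\zeta$, so at most one of these edges has $\ip{b_e}y\ne0$. Hence $y^\top C(x)y\le1$.
\end{proof}

\subsection{Gadgets}
A \emph{gadget} for a vector $a$ is a sum $Q$ of unit-weight copies of templates, acting on terminal coordinates $y$ and auxiliary coordinates $y'$. We require that projection to the terminals maps $\ker Q$ bijectively onto $a^\perp$. We also write $Q$ for its quadratic form.

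Every gadget has a constant $c\ge1$ such that, for all $(y,y')$,
\begin{equation}\label{eq:g1}
\ip ay^2\le c\,Q(y,y'),\qquad\norm{y'}^2\le c\big(Q(y,y')+\norm y^2\big).
\end{equation}
Indeed, in each inequality the left side vanishes on the kernel of the right side. Next, extend the inverse of the projection linearly from $a^\perp$ to all $y$. By the same reasoning, and enlarging $c$ if needed, each $y$ has an extension $y'$ with
\begin{equation}\label{eq:g2}
Q(y,y')\le c\ip ay^2,\qquad\norm{y'}\le c\norm y.
\end{equation}

\begin{lemma}\label{lem:gadget}
If $s(\Gamma)\ge2$, there is an \emph{equality gadget}, for $(1,-1)$. If $s(\Gamma)\ge3$, there is also an \emph{addition gadget}, for $(1,1,-1)$.
\end{lemma}
\begin{proof}
It suffices to make the projection of $\ker Q$ equal to $a^\perp$. If a nonzero kernel vector vanishes on the terminals, ground a coordinate in its support. This lowers the dimension of the kernel and keeps its projection. Repeating makes the projection injective. Also, adding forms intersects their kernels. So we may build gadgets by imposing equations and projecting out coordinates.

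Let $t\in\{2,3\}$ with $t\le s(\Gamma)$. A subspace is spanned by its nonzero vectors of minimal support. Hence the range of some $M\in\Gamma$ contains such a vector $u$, with support $S$ of size at least $t$. By minimality, every vector of that range supported in $S$ is a multiple of $u$. So the projection of $\ker M$ to $S$ is exactly the hyperplane orthogonal to $u$. Grounding all but $t$ coordinates of $S$ imposes one equation on $t$ terminals, with all coefficients nonzero.

For $t=2$, call the coefficients $\beta_1,\beta_2$. The equations $\beta_1y_1+\beta_2v=0$ and $\beta_1y_2+\beta_2v=0$ project to $y_1=y_2$.

For $t=3$, call them $\beta_1,\beta_2,\beta_3$. Any slot may be filled by a fresh grounded coordinate. So we can impose
\[
\beta_1y_2+\beta_2v=0,\qquad\beta_1y_1+\beta_3v'=0,\qquad\beta_1y_3+\beta_2v+\beta_3v'=0.
\]
These project to $y_3=y_1+y_2$.
\end{proof}

From now on, constants may depend on $\Gamma$, and each use of a gadget gets fresh auxiliary coordinates.

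\begin{lemma}\label{lem:local}
If $s(\Gamma)\ge2$, instance (A) can be converted to one whose matrices are all copies of templates. If $s(\Gamma)\ge3$, the same holds for (B), keeping a single budget. The level and the gap change by constant factors, and the bound becomes $O(4^\ell)$.
\end{lemma}
\begin{proof}
In (A), an edge to the ground is already a grounding. Replace every other edge by an equality gadget. Each copy in the gadget gets its own variable, placed in the budget of the edge. For output $1$, split the edge's weight evenly among these variables and use \eqref{eq:g1}. For output $0$, extend the test vector by \eqref{eq:g2}. Each copy then has value at most $c\ip{b_e}y^2$, and summing a feasible vector over each gadget gives a feasible vector for (A).

In (B), each $\ip ay$ is a signed sum of $r\le4^\ell$ coordinates $y_{v_1},\dots,y_{v_r}$. Introduce fresh coordinates $p_0,\dots,p_r$ for its partial sums, with residuals
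\[
R_0:=p_0,\qquad R_j:=p_j-p_{j-1}\mp y_{v_j}.
\]
Then $\ip ay=p_r-\sum_jR_j$. With $\Lambda:=4^\ell+1$, this gives
\[
\ip ay^2\le2\Big(p_r^2+\Lambda\sum_jR_j^2\Big).
\]
Replace $aa^\top$ by the unit grounding of $p_r$. Add a grounding for $R_0$ and an addition gadget for every other residual. If $D$ copies are added in total, give each its own variable and the weight $2cD\Lambda$.

For output $1$, halve the old solution and set each added variable to $1/(2D)$. By \eqref{eq:g1}, each residual contributes at least $\Lambda R_j^2$. So the new form is at least a quarter of the old one. For output $0$, extend the test vector by its exact partial sums and by \eqref{eq:g2}. All added copies vanish on it, and $p_r=\ip ay$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
Start from one of the two instances of Lemma~\ref{lem:local} for parts (a) and (b), or from (C) for part (c). In the last case a single edge serves as the equality gadget. Suppose the instance has $n$ coordinates and gap $g$ at level $\sigma$, with bound $Y$. It remains to replace the target $y_o^2$ by $\norm y^2$.

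Let $J:=\lceil4ngY^2\rceil$. Add the following variables to one of the budgets.
\begin{itemize}
\item A grounding of weight $4n\sigma/J$ for each of the $n$ old coordinates.
\item The copies in $J$ equality gadgets $Q_1,\dots,Q_J$, each joining $o$ to a fresh coordinate. If there are $D$ such copies in total, each has weight $4D\sigma$.
\end{itemize}

Suppose the output is $1$. Halve the old solution, give each new grounding the value $1/(4n)$, and give each gadget variable the value $1/(4D)$. This is feasible, and
\[
y^\top C(x)y\ge\frac\sigma2y_o^2+\frac\sigma J\norm{y_{\rm old}}^2+\sigma\sum_jQ_j(y).
\]
By \eqref{eq:g1}, the new coordinates of gadget $j$ have squared norm $O(Q_j(y)+y_o^2)$. So $\norm y^2\le O(J/\sigma)\,y^\top C(x)y$, and $\lambda_{\min}(C(x))=\Omega(\sigma/J)$.

Suppose the output is $0$. Extend the test vector by $1$ on the $J$ fresh terminals, and by \eqref{eq:g2} inside the gadgets. Then $\norm y^2\ge J$, and all $Q_j$ vanish. The new groundings share one budget, so they contribute at most $4n\sigma Y^2/J\le\sigma/g$. Hence every feasible $x$ has $\lambda_{\min}(C(x))\le2\sigma/(gJ)$.

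Set $P_i:=e_je_j^\top$ when variable $i$ lies in budget $j$. This gives an instance of \eqref{eq:sdp} of the required form. In the two cases, the bounds on $\mu^*$ differ by a factor $\Omega(g)=2^{m^2-O(m)}$.

Keys, strings and affine maps have $O(m\ell^2)=O(m^5)$ bits, and so do all weights. The instance can be written out by enumerating these objects in space $\poly(m)$. The true paths are used only in the analysis. Thus $\log N=O(m^5)$, and for large $m$ the gap exceeds $2^{2(\log N)^{1/3}}$. An approximation within a factor $2^{(\log N)^{1/3}}$ therefore reveals the output of the circuit. Finally, every weight is at most $\poly(N)$ and every $P_i$ has norm $1$, so the width is $\poly(N)$. \qed

\section{Future work}\label{sec:future}

\paragraph{Work.}
Our algorithms use polynomial work, which we have not optimized. A nearly-linear work version of Lemma~\ref{lem:scale} would be a first step toward nearly-linear work for Theorem~\ref{thm:alg}(b) with arbitrary gains.

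\paragraph{Scope of the classification.}
Theorem~\ref{thm:main} concerns diagonal packing matrices, and its reductions have quasi-polynomial size. The hardness results hold a fortiori for general packing matrices. We make no algorithmic claim for those, and no claim of hardness under logarithmic-space reductions.

\paragraph{Vector-valued coordinates.}
For trusses and connection Laplacians, templates are placed on blocks of coordinates, which limits the available gadgets. Orthogonal gains can also rotate a block around a cycle, and scalar rescaling does not remove this. It would be interesting to find the invariant that replaces $s(\Gamma)$ in that setting.

\begin{thebibliography}{JLLPT20}\small
\bibitem[AJSS19]{AJSS19} A.~Ahmadinejad, A.~Jambulapati, A.~Saberi, A.~Sidford. Perron--Frobenius theory in nearly linear time. SODA 2019.
\bibitem[AK07]{AK07} S.~Arora, S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.
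\bibitem[ALO16]{ALO16} Z.~Allen-Zhu, Y.~T.~Lee, L.~Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. SODA 2016.
\bibitem[ASZ20]{ASZ20} A.~Andoni, C.~Stein, P.~Zhong. Parallel approximate undirected shortest paths via low hop emulators. STOC 2020.
\bibitem[BCPT05]{BCPT05} E.~Boman, D.~Chen, O.~Parekh, S.~Toledo. On factor width and symmetric H-matrices. Linear Algebra Appl., 2005.
\bibitem[Bec75]{Bec75} W.~Beckner. Inequalities in Fourier analysis. Ann.\ of Math., 1975.
\bibitem[Ber84]{Ber84} S.~Berkowitz. On computing the determinant in small parallel time using a small number of processors. Inform.\ Process.\ Lett., 1984.
\bibitem[DK26]{DK26} J.~Diakonikolas, G.~Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.
\bibitem[Elf52]{Elf52} G.~Elfving. Optimum allocation in linear regression theory. Ann.\ Math.\ Statist., 1952.
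\bibitem[FK97]{FK97} U.~Feige, J.~Kilian. Making games short. STOC 1997.
\bibitem[Gre96]{Gre96} K.~Gremban. Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems. PhD thesis, Carnegie Mellon University, 1996.
\bibitem[JLLPT20]{JLLPT20} A.~Jambulapati, Y.~T.~Lee, J.~Li, S.~Padmanabhan, K.~Tian. Positive semidefinite programming: mixed, parallel, and width-independent. arXiv:2002.04830, with the authors' erratum.
\bibitem[JW09]{JW09} R.~Jain, J.~Watrous. Parallel approximation of non-interactive zero-sum quantum games. CCC 2009.
\bibitem[JY11]{JY11} R.~Jain, P.~Yao. A parallel approximation algorithm for positive semidefinite programming. FOCS 2011.
\bibitem[KRR14]{KRR14} Y.~T.~Kalai, R.~Raz, R.~Rothblum. How to delegate computations: the power of no-signaling proofs. STOC 2014.
\bibitem[KRR16]{KRR16} Y.~T.~Kalai, R.~Raz, O.~Regev. On the space complexity of linear programming with preprocessing. ITCS 2016.
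\bibitem[KZ17]{KZ17} R.~Kyng, P.~Zhang. Hardness results for structured linear systems. FOCS 2017.
\bibitem[Li20]{Li20} J.~Li. Faster parallel algorithm for approximate shortest path. STOC 2020.
\bibitem[LMR90]{LMR90} G.~Lueker, N.~Megiddo, V.~Ramachandran. Linear programming with two variables per inequality in poly-log time. SIAM J.\ Comput., 1990.
\bibitem[LN93]{LN93} M.~Luby, N.~Nisan. A parallel approximation algorithm for positive linear programming. STOC 1993.
\bibitem[Mer87]{Mer87} R.~Merkle. A digital signature based on a conventional encryption function. CRYPTO 1987.
\bibitem[Ovs26]{Ovs26} M.~Ovsiankin. Computation and applications of Euclidean and normed representations of massive data. arXiv:2609.06329, Section 5.5.2.
\bibitem[PTZ16]{PTZ16} R.~Peng, K.~Tangwongsan, P.~Zhang. Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135.
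\bibitem[RGH+22]{RGH22} V.~Rozho\v{n}, C.~Grunau, B.~Haeupler, G.~Zuzic, J.~Li. Undirected $(1+\eps)$-shortest paths via minor-aggregates. STOC 2022.
\bibitem[Sch78]{Sch78} T.~Schaefer. The complexity of satisfiability problems. STOC 1978.
\bibitem[She17]{She17} J.~Sherman. Generalized preconditioning and undirected minimum-cost flow. SODA 2017.
\bibitem[Sho81]{Sho81} R.~Shostak. Deciding linear inequalities by computing loop residues. J.\ ACM, 1981.
\bibitem[You01]{You01} N.~Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.
\bibitem[Zuz23]{Zuz23} G.~Zuzic. A simple boosting framework for transshipment. ESA 2023.
\end{thebibliography}
\end{document}
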